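\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\ox{\bar x}\def\oa{\bar a}\def\ob{\bar b}
\def\ou{\bar u}\def\ov{\bar v}\def\oz{\bar z}\def\oo{\bar\omega}
\def\la{\langle}\def\ra{\rangle}
\def\h{\hfill$\Box$}
\begin{document}

\begin{center}
{\bf A SHORT PROOF OF STRONG DISCRETE APPROXIMATION FOR SWEEPING PROCESSES\\
WITH CONTROLLED POLYHEDRA AND LIPSCHITZIAN PERTURBATIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Cao, Colombo, Mordukhovich and Nguyen proved that feasible solutions of a
perturbed sweeping process over a controlled polyhedron are strong
$W^{1,2}\times L^2$ limits of exact solutions of its Euler discretizations on
suitable meshes. They assumed a Slater condition and bounded variation of the
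velocities and of the perturbation control. We give an elementary proof of about
one page that needs neither assumption. It requires only that the perturbation
be Lipschitzian in the state, uniformly in the control. We then treat the two
results built on this theorem. Under a Slater condition and continuity and growth
assumptions, optimal solutions of the localized discrete problems converge to a
given relaxed local minimizer. For smooth perturbations, locally Lipschitzian
costs and inactive localization constraints, the discrete optimality conditions
hold in normal form, with a correction at the initial node, and their proof needs
no second-order calculus.\\[1ex]
{\em Key words.} Sweeping process, Optimal control, Discrete approximation,
Necessary optimality conditions\\[1ex]
{\em AMS Subject Classifications}: 49M25; 49J53; 49J52; 90C33

\section{Problem Formulation and Earlier Results}

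In Moreau's {\em sweeping process} \cite{mor}, a point is dragged along by a
moving convex set. We consider the version in which controls act both on the set
and on an additive perturbation. Let $a$ be an $m\times n$ matrix with rows
$a_i$, and let $b\in\R^m$. Write $z:=(x,a,b)$ and
\[
C(a,b):=\{x\in\R^n\mid ax\le b\},\qquad
F(z,u):=N\big(x;C(a,b)\big)-g(x,u).
\]
Here $N(x;C)$ is the normal cone of convex analysis, which is empty if
$x\notin C$. Given $T>0$, $U\subset\R^d$ and $z_0=(x_0,a_0,b_0)$, we call a pair
$(z,u)\in W^{1,2}\times L^2$ on $[0,T]$ {\em feasible} if
\begin{equation}\label{sp}
-\dot x(t)\in F\big(z(t),u(t)\big),\quad u(t)\in U\quad\mbox{a.e.},\qquad
z(0)=z_0,\qquad\|a_i(t)\|=1\ \mbox{ for all }i,t.
\end{equation}
Problem $(P)$ is to minimize
$J[z,u]:=\varphi(x(T))+\int_0^T\ell(t,z,u,\dot z)\,dt$ over such pairs.

Cao, Colombo, Mordukhovich and Nguyen \cite{ccmn} study $(P)$ by the
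{\em method of discrete approximations} \cite{m95}. Their study rests on
\cite[Theorem~4.1]{ccmn}, which approximates a feasible pair $(\oz,\ou)$ strongly
by exact solutions of the Euler scheme. Its proof replaces $\dot\oa$ and $\ou$ by
step functions. The discrete normals then differ from the true ones at the nodes.
Hence normal vectors must be decomposed by multipliers, the multipliers must be
bounded through a constraint qualification, and several pages of total variation
estimates follow. Our main purpose is to prove this theorem in {\em three short
steps}:\\[1ex]
{\bf(i)} Choose a mesh on which the {\em samples} of $(\dot\ox,\ou)$ converge in
$L^2$.\\[.5ex]
{\bf(ii)} Run the Euler scheme with the sampled controls and normal vectors. No
control error enters the estimate, and one use of Gronwall's inequality gives
$W^{1,2}$-convergence of the states.\\[.5ex]
{\bf(iii)} {\em Translate} the polyhedron by the state error. The new offsets
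interpolate a $W^{1,2}$-convergent sequence, so they converge too.
\medskip

Translating the set to preserve its normal cone is a known device. Cao and
Mordukhovich use it in \cite[Theorem~3.1]{cm}, following Colombo, Henrion, Hoang
and Mordukhovich \cite[Theorem~3.1]{chhm}. Both results impose conditions on
difference quotients at the nodes. A variant of the device preserves the active
indices in \cite{ccmn}. The closest construction is that of Hoang and
Mordukhovich \cite[Proposition~2.1 and Theorem~3.1]{hm}. For polyhedra it is
essentially our recursion, but it is given for ${\cal C}^1$ trajectories and
uncontrolled perturbations. What we add is the choice of the mesh and the direct
convergence arguments in (ii) and (iii).

Among later papers, \cite{hjm} invokes the theorem of \cite{ccmn}, and the
nonconvex counterpart in \cite[Theorem~3.1]{cmnnt} retains bounded variation.
Measurable controls are allowed in \cite[Theorem~2.1]{cmnn}, but there the
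discrete inclusion has an error term and only uniform convergence of the offsets
is asserted.

Sections~\ref{prel} and~\ref{feas} contain the whole proof of the approximation
theorem. Sections~\ref{conv} and~\ref{nec} treat the two results built on it,
\cite[Theorems~5.2 and~7.2]{ccmn}, under the further assumptions stated there.
Section~\ref{exam} shows by an example that one assertion of the latter result
needs a correction. No result of \cite{ccmn} is used in our proofs, and theorem
numbers refer to its preprint version.

\section{Standing Assumption and Preliminaries}\label{prel}

Our only standing assumption is the following part of (H3) in \cite{ccmn}.
\medskip

\noindent{\bf(A)} There is $L\ge0$ such that
$\|g(x,u)-g(x',u)\|\le L\|x-x'\|$ for all $x,x'\in\R^n$ and $u\in U$.
\medskip

We write $\|\cdot\|_2$ for the $L^2$-norm and use the norm
$\|f(0)\|+\|\dot f\|_2$ on $W^{1,2}$. The admissible meshes are those of
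\cite{ccmn}:
\begin{equation}\label{mesh}
\Delta_k=\{0=t_0<\ldots<t_\nu=T\},\qquad\nu=\nu(k)\ge k,\qquad
h_j:=t_{j+1}-t_j\le\widetilde\nu/\nu,
\end{equation}
with $\widetilde\nu$ independent of $k$. Put $\tau_k(t):=t_j$ for
$t\in[t_j,t_{j+1})$, and let $I_kf$ be the piecewise linear interpolant of $f$ on
$\Delta_k$. We need the standard fact that
\begin{equation}\label{int}
f_k\to f\ \mbox{ in }W^{1,2}\quad\Longrightarrow\quad
I_kf_k\to f\ \mbox{ in }W^{1,2}.
\end{equation}
Indeed, on each subinterval the derivative of $I_kf$ is the mean of $\dot f$, so
$I_k$ does not increase the $W^{1,2}$-norm. We have $I_kf\to f$ for
$f\in{\cal C}^1$ by the uniform continuity of $\dot f$, and hence for all
$f\in W^{1,2}$ by density. Finally, $I_kf_k-f=I_k(f_k-f)+(I_kf-f)$.

The next lemma is a version of the classical fact that Lebesgue integrals are
limits of well-chosen Riemann sums; see \cite{ks} and its references.

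\begin{lemma}[choice of the mesh]\label{lem}
Let $f$ be a square integrable vector function defined at every point of $[0,T]$.
Then there are meshes \eqref{mesh}, with $\widetilde\nu=4T$, such that
$\|f\circ\tau_k-f\|_2\to0$.
\end{lemma}
{\bf Proof.} Fix $k$ and write $f=c+r$, where $c$ is continuous, $r(0)=0$ and
$\|r\|_2\le1/k$. Take $q\ge k$ so large that $\|c(t)-c(s)\|\le1/k$ whenever
$|t-s|\le2T/q$. For $j=1,\ldots,q$ pick $t_j\in((j-1)T/q,\,jT/q)$ at which
$\|r(\cdot)\|^2$ does not exceed its mean over this interval. Let $t_0:=0$,
$\nu:=q+1$ and $t_\nu:=T$. Then $h_j\le2T/q\le4T/\nu$ and
\[
\|r\circ\tau_k\|_2^2=\sum_{j=1}^qh_j\|r(t_j)\|^2\le2\|r\|_2^2 .
\]
Therefore $\|f\circ\tau_k-f\|_2\le(\sqrt T+\sqrt2+1)/k$. \h

\section{Strong Approximation of Feasible Solutions}\label{feas}

A {\em discrete pair} on $\Delta_k$ consists of a continuous piecewise linear
function $z$ and a function $u$ that is constant on each $[t_j,t_{j+1})$.

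\begin{theorem}[strong approximation by exact Euler solutions]\label{main}
Assume {\rm(A)}, and let $(\oz,\ou)=(\ox,\oa,\ob,\ou)$ be any feasible pair. Then
there are meshes \eqref{mesh} and discrete pairs $(z^k,u^k)$ on them such that
$z^k(0)=z_0$, the functions $u^k$ take values in $U$,
\begin{gather}
-\frac{x^k(t_{j+1})-x^k(t_j)}{h_j}\in F\big(z^k(t_j),u^k(t_j)\big),\qquad
0\le j<\nu,\label{euler}\\
a^k(t_j)x^k(t_j)\le b^k(t_j),\qquad\|a_i^k(t_j)\|=1,\qquad
0\le j\le\nu,\quad1\le i\le m,\label{nodes}
\end{gather}
and $(z^k,u^k)\to(\oz,\ou)$ in the norm of $W^{1,2}\times L^2$.
\end{theorem}
{\bf Proof.} {\bf Step~1:} {\em Sampling.} By continuity,
$\ox(t)\in\bar C(t):=C(\oa(t),\ob(t))$ for every $t$. Change $\ou$ on a null set
so that all its values lie in $U$. Put $\ov(t):=\dot\ox(t)$ where the inclusion
in \eqref{sp} holds, and $\ov(t):=g(\ox(t),\ou(t))$ on the remaining null set.
Then
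\begin{equation}\label{normal}
\xi(t):=g\big(\ox(t),\ou(t)\big)-\ov(t)\in N\big(\ox(t);\bar C(t)\big)
\quad\mbox{for every }t\in[0,T].
\end{equation}
Take the meshes given by Lemma~\ref{lem} for $f=(\ov,\ou)$. Thus
$u^k:=\ou\circ\tau_k\to\ou$ and $r^k:=\ov\circ\tau_k-\ov\to0$ in $L^2$.
\medskip

\noindent{\bf Step~2:} {\em Constructing the state.} Define the piecewise linear
arc $x^k$ by
\begin{equation}\label{rec}
x^k(0):=x_0,\qquad
x^k(t_{j+1}):=x^k(t_j)+h_j\big[g\big(x^k(t_j),\ou(t_j)\big)-\xi(t_j)\big],
\end{equation}
and let $e^k:=x^k-\ox$. For a.e.\ $t\in(t_j,t_{j+1})$ we have
\[
\dot e^k(t)=r^k(t)+g\big(x^k(t_j),\ou(t_j)\big)-g\big(\ox(t_j),\ou(t_j)\big).
\]
Put $E(t):=\int_0^t\|\dot e^k\|^2ds$. Since $e^k(0)=0$, the Cauchy--Schwarz
inequality gives $\|e^k(t_j)\|^2\le TE(t)$. Hence (A) yields
$\dot E\le2\|r^k\|^2+2L^2TE$ a.e., and by Gronwall's inequality
\[
\|\dot e^k\|_2^2=E(T)\le2\exp(2L^2T^2)\,\|r^k\|_2^2\to0 .
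\]

\noindent{\bf Step~3:} {\em Translating the polyhedron.} Define
\[
a^k:=I_k\oa,\qquad b^k:=I_k(\ob+\oa e^k).
\]
The function $\oa e^k$ vanishes at $0$, and its derivative has $L^2$-norm at most
$\|\dot\oa\|_2\|e^k\|_\infty+\|\oa\|_\infty\|\dot e^k\|_2\to0$. So \eqref{int}
gives $(a^k,b^k)\to(\oa,\ob)$ in $W^{1,2}$. At every node we have
\[
a^k(t_j)=\oa(t_j),\qquad x^k(t_j)=\ox(t_j)+e^k(t_j),\qquad
C\big(a^k(t_j),b^k(t_j)\big)=\bar C(t_j)+e^k(t_j).
\]
This proves $z^k(0)=z_0$ and \eqref{nodes}. Translating a point and a set by the
same vector does not change the normal cone, so \eqref{normal} and \eqref{rec}
give \eqref{euler}. \h
\medskip

Theorem~\ref{main} contains \cite[Theorem~4.1]{ccmn} in full. The conclusion
there requires only $1-\delta_k\le\|a_i^k(t_j)\|\le1+\delta_k$ for some positive
$\delta_k\to0$, and by \eqref{nodes} any such sequence will do. We have not used
bounded variation, the Slater condition, compactness of $U$, or continuity of $g$
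in $u$. As in \cite{ccmn}, the meshes depend on the pair being approximated.

\section{Strong Approximation of Relaxed Local Minimizers}\label{conv}

Write $\omega:=(u,\dot z)$. Let $\ell_F(t,z,\omega)$ equal $\ell(t,z,\omega)$ if
$u\in U$ and $-\dot x\in F(z,u)$, and $\infty$ otherwise. Let
$\widehat\ell_F(t,z,\cdot)$ be the supremum of the affine minorants of
$\ell_F(t,z,\cdot)$, and define $\widehat J$ as $J$ with $\widehat\ell_F$ in place
of $\ell$. Following \cite{ccmn}, a feasible pair $(\oz,\ou)$ is a {\em relaxed
intermediate local minimizer} (r.i.l.m.) if
\[
J[\oz,\ou]=\widehat J[\oz,\ou]\le\widehat J[z,u]
\]
for all $(z,u)$ near $(\oz,\ou)$ in $W^{1,2}\times L^2$ with $z(0)=z_0$ and
$\|a_i(\cdot)\|\equiv1$.

Fix such a pair, with $\ou(0)\in U$. Given $\ve>0$ and numbers
$\delta_k\in[0,1)$ tending to zero, problem $(P_k)$ is to minimize
\[
J_k[z,u]:=\varphi\big(x(T)\big)
+\int_0^T\ell\big(\tau_k(t),z(\tau_k(t)),\omega(t)\big)dt
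+\tfrac12\|\omega-\oo\|_2^2
\]
over discrete pairs on $\Delta_k$, with nodal values $(z_j,u_j)$, that start at
$z_0$ and satisfy \eqref{euler} and
\begin{gather}
u_j\in U_j,\qquad a_\nu x_\nu\le b_\nu,\qquad
1-\delta_k\le\|a_{ij}\|\le1+\delta_k,\notag\\
\|(z\circ\tau_k,u)-(\oz,\ou)\|_2^2\le\ve/2,\qquad
\|\dot z-\dot\oz\|_2^2\le\ve/2.\label{loc}
\end{gather}
Here $a_{ij}$ is the $i$th row of $a_j=a(t_j)$, $U_0:=\{\ou(0)\}$, and $U_j:=U$ for
$j\ge1$. In this section we also assume:\\[1ex]
{\bf(B1)} The set $U$ is closed, $g$ is continuous on $\R^n\times U$, and for each
$t$ some $y$ satisfies $\oa(t)y<\ob(t)$ in every component (Slater
condition).\\[.5ex]
{\bf(B2)} The function $\varphi\colon\R^n\to(-\infty,\infty]$ is lower
semicontinuous (l.s.c.), and it is finite and continuous at $\ox(T)$. For a.e.\
$t$ the integrand $\ell$, as a function of all its variables, is l.s.c.\ at every
point $(t,z,\omega)$ and continuous at $(t,\oz(t),\oo(t))$.\\[.5ex]
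{\bf(B3)} We have $-M\le\ell(t,z,\omega)\le\rho(t)+M\|(z,\omega)\|^2$ for a
constant $M$ and a summable $\rho\colon[0,T]\to[0,\infty)$.
\medskip

These conditions correspond to the hypotheses of \cite[Theorem~5.2]{ccmn} without
bounded variation, except that (B2) explicitly asks for lower semicontinuity
jointly with time and at all $(z,\omega)$. We take the meshes from
Lemma~\ref{lem} with $f=(\ov,\ou,\sqrt\rho)$. The proof of Theorem~\ref{main}
applies to them unchanged, and $\rho\circ\tau_k\to\rho$ in $L^1$. The argument
below follows the usual comparison and convexification scheme of \cite{m95,ccmn}.

\begin{theorem}[convergence of discrete minimizers]\label{opt}
Let $(\oz,\ou)$ be an r.i.l.m., assume {\rm(A)} and {\rm(B1)--(B3)}, and choose the
meshes as above. If $\ve>0$ is small enough, then every sequence of optimal
solutions $(\oz^k,\ou^k)$ to $(P_k)$ converges to $(\oz,\ou)$ in
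$W^{1,2}\times L^2$. In particular, both inequalities in \eqref{loc} are strict at
$(\oz^k,\ou^k)$ for large $k$.
\end{theorem}
{\bf Proof.} {\bf Step~1:} {\em Upper bound.} The pairs $(z^k,u^k)$ constructed in
Theorem~\ref{main} are feasible for $(P_k)$ when $k$ is large. Their running costs
converge in measure by (B2) and are uniformly integrable by (B3). Hence
\begin{equation}\label{up}
\limsup J_k[\oz^k,\ou^k]\le\lim J_k[z^k,u^k]=J[\oz,\ou].
\end{equation}

\noindent{\bf Step~2:} {\em Passing to a weak limit.} Suppose that
$\|\oo^k-\oo\|_2^2\to\beta>0$ along a subsequence; this sequence is bounded by
\eqref{loc}. We may assume that
$\oo^k\to\widetilde\omega=(\widetilde u,\dot{\widetilde z})$ weakly in $L^2$ and that
$\oz^k$ and $\oz^k\circ\tau_k$ tend to $\widetilde z$ uniformly. Then
$\widetilde z(0)=z_0$ and $\|\widetilde a_i(\cdot)\|\equiv1$. By \eqref{loc}, for small
$\ve$ the pair $(\widetilde z,\widetilde u)$ lies in the neighborhood from the
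definition of r.i.l.m.

The pairs $(a,b)$ that admit a Slater point form an open set containing the
compact range of $(\oa,\ob)$. For small $\ve$ this set therefore contains the range
of $(\widetilde a,\widetilde b)$. At such a pair the normal cone mapping has a closed
graph. Indeed, let $(x^l,a^l,b^l,\xi^l)\to(x,a,b,\xi)$ with
$\xi^l\in N(x^l;C(a^l,b^l))$. Then $ax\le b$. Each $y$ with $ay<b$ eventually
belongs to $C(a^l,b^l)$, so $\la\xi,y-x\ra\le0$, and such points $y$ are dense in
$C(a,b)$.
\medskip

\noindent{\bf Step~3:} {\em Lower bound.} Put
\[
\phi_k(t):=\ell\big(\tau_k(t),\oz^k(\tau_k(t)),\oo^k(t)\big)
+\tfrac14\|\oo^k(t)-\oo(t)\|^2 .
\]
For a.e.\ $t$, every affine minorant $\sigma$ of $\ell_F(t,\widetilde z(t),\cdot)$
satisfies
\begin{equation}\label{aff}
\liminf\big[\phi_k(t)-\sigma(\oo^k(t))\big]\ge0 .
\end{equation}
Along subsequences with $\|\oo^k(t)\|\to\infty$ this holds because of the quadratic
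term. Along convergent subsequences it follows from the closed graph property,
(B1) and (B2).

By Mazur's theorem, some finite convex combinations $\sum_{l\ge k}\mu_{kl}\oo^l$
converge to $\widetilde\omega$ a.e. Averaging in \eqref{aff} and taking the supremum
over $\sigma$, we get
\[
\widehat\ell_F\big(t,\widetilde z(t),\widetilde\omega(t)\big)
\le\liminf_{k\to\infty}\sum_{l\ge k}\mu_{kl}\phi_l(t)\quad\mbox{a.e.}
\]
Fatou's lemma, the lower semicontinuity of $\varphi$ and \eqref{up} now give
$\widehat J[\widetilde z,\widetilde u]+\beta/4\le J[\oz,\ou]$. This contradicts the
definition of r.i.l.m. \h

\section{Optimality Conditions for Discrete Problems}\label{nec}

The freedom to move the offsets $b$ also simplifies the optimality conditions. In
\cite{ccmn} they are obtained from the coderivative of $F$, which is estimated by
second-order calculus under positive linear independence of the active normals.
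We use slack variables instead, as is customary for programs with complementarity
constraints \cite{out,ye}. Since $b$ is free, no qualification condition is
needed.

In this section $N$ and $\partial$ denote the limiting normal cone and
subdifferential. We use the standard {\em multiplier rule}
\cite[Theorems~6.14 and~8.15]{rw}. Let $\zeta$ be a local minimizer of a locally
Lipschitzian function $f$ on $\Omega\cap G^{-1}(D)$ in finite dimensions, where
$\Omega,D$ are closed and $G$ is ${\cal C}^1$ near $\zeta$. Then there are
$\lambda\in\{0,1\}$ and $q\in N(G(\zeta);D)$, not both zero, such that
\begin{equation}\label{mult}
0\in\lambda\,\partial f(\zeta)+\nabla G(\zeta)^*q+N(\zeta;\Omega).
\end{equation}
Normal cones to products and subdifferentials of sums in separate variables are
computed blockwise, and a smooth summand contributes its gradient
\cite[6.41, 10.5, 8.8]{rw}.

For a discrete pair put $Z_j:=(z_{j+1}-z_j)/h_j$, let $X_j$ be its $x$-component,
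and set
\[
s_j:=b_j-a_jx_j,\qquad
(\theta_j^u,\theta_j):=\int_{t_j}^{t_{j+1}}\big[(u_j,Z_j)-\oo(t)\big]dt .
\]

\begin{theorem}[discrete optimality conditions in normal form]\label{noc}
Let $(z_j,u_j)$ be an optimal solution to $(P_k)$ at which both inequalities in
\eqref{loc} are strict. Suppose that $U$ is closed and that, near the
corresponding points, $g$ is ${\cal C}^1$ while $\varphi$ and $\ell(t_j,\cdot)$ are
Lipschitzian. Then there are $p_j\in\R^{n+mn+m}$, $\eta_j\in\R^m_+$,
$\alpha_j\in\R^m$ for $0\le j\le\nu$, and $y_j\in\R^n$, $\gamma_j\in\R^m$,
$(w_j,w_j^u,v_j)\in\partial\ell(t_j,\cdot)(z_j,u_j,Z_j)$ for $0\le j<\nu$, that
satisfy the following conditions.\\[1ex]
$\bullet$ {\sc Primal equation}, for $j<\nu$:
\begin{equation}\label{prim}
g(x_j,u_j)-X_j=a_j^*\eta_j .
\end{equation}
$\bullet$ {\sc Adjoint equations}, for $j<\nu$:
\begin{gather}
p_{j+1}=v_j+\theta_j/h_j+(y_j,0,0),\label{adj1}\\
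\frac{p_{j+1}-p_j}{h_j}-w_j=\Big(a_j^*\gamma_j-\nabla_xg(x_j,u_j)^*y_j,\
\big(\gamma_{ij}x_j+\eta_{ij}y_j+\tfrac2{h_j}\alpha_{ij}a_{ij}\big)_{i=1}^m,\
-\gamma_j\Big).\label{adj2}
\end{gather}
Here $\gamma_{ij}=0$ if $s_{ij}>0$, or if $\eta_{ij}=0$ and $\la a_{ij},y_j\ra<0$.
Also $\gamma_{ij}\ge0$ if $s_{ij}=\eta_{ij}=0$ and $\la a_{ij},y_j\ra>0$.\\[1ex]
$\bullet$ {\sc Local maximum principle}, for $j<\nu$:
\begin{equation}\label{max}
\psi_j:=h_j\nabla_ug(x_j,u_j)^*y_j-h_jw_j^u-\theta_j^u\in N(u_j;U_j).
\end{equation}
In particular, $u_j$ maximizes $\la\psi_j,\cdot\ra$ over $U_j$ if this set is
convex.\\[1ex]
$\bullet$ {\sc Transversality}:
\begin{equation}\label{tr}
-p_\nu\in\Big(\partial\varphi(x_\nu)+a_\nu^*\eta_\nu,\
\big(\eta_{i\nu}x_\nu+2\alpha_{i\nu}a_{i\nu}\big)_{i=1}^m,\ -\eta_\nu\Big).
\end{equation}
$\bullet$ {\sc Complementary slackness}: $\eta_{ij}s_{ij}=0$ and
$\alpha_{ij}\in N(\|a_{ij}\|;[1-\delta_k,1+\delta_k])$ for $j\le\nu$, and
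$\eta_{ij}\la a_{ij},y_j\ra=0$ for $j<\nu$.
\end{theorem}
{\bf Proof.} {\bf Step~1:} {\em Slack variables.} Let
$K:=\{(s,\eta)\in\R^2_+\mid s\eta=0\}$. By Farkas' lemma, \eqref{euler} holds if and
only if \eqref{prim} holds for some $\eta_j$ with all $(s_{ij},\eta_{ij})\in K$.
Regard $z_j,Z_j,u_j$, the $\eta_j$ with $j<\nu$, and the $s_j$ with $1\le j<\nu$ as
independent variables; $s_0$ is a given constant. Let $\Omega$ be the closed product
set defined by the initial value $z_0$ and by $u_j\in U_j$,
$(s_{ij},\eta_{ij})\in K$ for $j<\nu$. Let $G(\zeta)\in D$ stand for the following
constraints, listed with the names of their multipliers:
\[
\begin{array}{lll}
z_{j+1}-z_j-h_jZ_j=0,&0\le j<\nu,&p_{j+1};\\
X_j-g(x_j,u_j)+a_j^*\eta_j=0,&0\le j<\nu,&h_jy_j;\\
a_jx_j-b_j+s_j=0,&1\le j<\nu,&h_j\gamma_j;\\
a_\nu x_\nu-b_\nu\le0,&&\eta_\nu;\\
(1-\delta_k)^2\le\|a_{ij}\|^2\le(1+\delta_k)^2,\quad&1\le j\le\nu,\quad&\alpha_{ij}.
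\end{array}
\]
Since \eqref{loc} is inactive, the optimal solution, with any admissible choice of
the $\eta_j$, is a local minimizer of $J_k$ on $\Omega\cap G^{-1}(D)$. Apart from its
quadratic term, $J_k$ is the sum
$\varphi(x_\nu)+\sum_jh_j\ell(t_j,z_j,u_j,Z_j)$ in separate variables. The components
of \eqref{mult} in $Z_j$, in $z_j$ for $1\le j<\nu$, in $u_j$, and in $z_\nu$ are
therefore \eqref{adj1}, \eqref{adj2}, \eqref{max} and \eqref{tr}, with all
subgradients and $\theta$-terms multiplied by $\lambda$.
\medskip

\noindent{\bf Step~2:} {\em Normality.} Suppose that $\lambda=0$. Then \eqref{adj1}
reads $p_{j+1}=(y_j,0,0)$. The $b$-components of \eqref{adj2} and \eqref{tr} give
$\gamma_j=0$ and $\eta_\nu=0$. Their $x$-components give $y_{\nu-1}=0$ and
$y_{j-1}=y_j+h_j\nabla_xg(x_j,u_j)^*y_j$, so all $y_j$ and $p_{j+1}$ vanish. Their
$a$-components then give $\alpha_{ij}=0$, because $a_{ij}\ne0$. Thus $q=0$, which is
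impossible. Hence $\lambda=1$.
\medskip

\noindent{\bf Step~3:} {\em Signs and the initial node.} For $1\le j<\nu$, the
$(s_{ij},\eta_{ij})$-component of \eqref{mult} is
\[
-\big(\gamma_{ij},\la a_{ij},y_j\ra\big)\in N\big((s_{ij},\eta_{ij});K\big).
\]
This cone is $\{0\}\times\R$ if $s_{ij}>0$ and $\R\times\{0\}$ if $\eta_{ij}>0$. At
the origin it is the union of these two lines and $\R^2_-$. This gives the stated
conditions on $\gamma_{ij}$ and the equality $\eta_{ij}\la a_{ij},y_j\ra=0$. The
equality holds for $j=0$ as well, since a positive $\eta_{i0}$ can be varied in both
directions. The conditions on $\eta_\nu$ and $\alpha_{ij}$ express
$q\in N(G(\zeta);D)$. Finally, put $\gamma_0:=0$ and $\alpha_0:=0$, and define $p_0$ by
\eqref{adj2} with $j=0$. \h
\medskip

The conditions of \cite[Theorem~7.2]{ccmn} are recovered with $\lambda^k=1$,
$\alpha^{1k}=\max\{\alpha,0\}$ and $\alpha^{2k}=\min\{\alpha,0\}$, so both of its
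nontriviality conditions hold automatically. Our statement is narrower than the
one printed there in two respects. First, we assume that \eqref{loc} is inactive.
The proof in \cite{ccmn} uses this too, by taking $k$ large, and
Theorem~\ref{opt} supplies it in the same way. Second, \cite{ccmn} asserts that
$\psi_0\in N(u_0;U)$. Our proof gives this if $(P_k)$ is posed with $U_0=U$. When
$u_0$ is prescribed, the assertion can fail, as we now show.

\section{Illustrative Example}\label{exam}

Take $n=m=d=T=1$ and
\[
g(x,u)=u,\quad U=[-1,1],\quad\varphi=\ell=0,\quad
\ou(t)=t,\quad\oz(t)=(t^2/2,\,1,\,1).
\]
This pair is an r.i.l.m.\ with zero cost. Let $\delta_k>0$, and let $\ve$ be so
small that \eqref{loc} forces $s_j>0$ for all $j$. The discrete dynamics is then
$X_j=u_j$. For large $k$ the feasible set of $(P_k)$ is nonempty and compact, so an
optimal solution exists.

Consider the conditions of Theorem~\ref{noc} with an arbitrary cost multiplier
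$\lambda\ge0$, as in \cite{ccmn}. They give $\eta=\gamma=0$, and hence the
$x$-components of all the $p_j$ vanish. Since $X_0=u_0=0$, both $\theta_0^u$ and the
$x$-component of $\theta_0$ equal $-h_0^2/2$. By \eqref{adj1} and \eqref{max},
\[
y_0=\lambda h_0/2,\qquad\psi_0=\lambda h_0^2 .
\]
Thus $\psi_0\in N(0;U)=\{0\}$ would force $\lambda=0$. Then $\alpha_j=0$ for $j\ge1$
as in Step~2 above, while $\alpha_0=0$ because $|a_0|=1$ is interior to
$[1-\delta_k,1+\delta_k]$. This violates the nontriviality condition
$\lambda+\|\alpha\|+\|\gamma\|\ne0$ of \cite{ccmn}. Hence $U_0$ cannot be replaced by
$U$ in \eqref{max}.

\begin{thebibliography}{99}\small

\bibitem{ccmn} T. H. Cao, G. Colombo, B. S. Mordukhovich and D. Nguyen,
Optimization and discrete approximation of sweeping processes with controlled
moving sets and perturbations, {\em J. Differential Equations} {\bf274} (2021);
arXiv:2002.05416.

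\bibitem{cm} T. H. Cao and B. S. Mordukhovich, Optimal control of a perturbed
sweeping process via discrete approximations, arXiv:1511.08922.

\bibitem{cmnnt} T. H. Cao, B. S. Mordukhovich, D. Nguyen, T. Nguyen and
N. N. Thieu, Optimal control of nonconvex sweeping processes with variable time
via finite-difference approximations, arXiv:2503.00667.

\bibitem{chhm} G. Colombo, R. Henrion, N. D. Hoang and B. S. Mordukhovich,
Optimal control of the sweeping process over polyhedral controlled sets,
{\em J. Differential Equations} {\bf260} (2016); arXiv:1506.04662.

\bibitem{cmnn} G. Colombo, B. S. Mordukhovich, D. Nguyen and T. Nguyen, Discrete
approximations and optimality conditions for controlled free-time sweeping
processes, arXiv:2310.10782.

\bibitem{hjm} R. Henrion, A. Jourani and B. S. Mordukhovich, Controlled
polyhedral sweeping processes: existence, stability, and optimality conditions,
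arXiv:2112.01728.

\bibitem{hm} N. D. Hoang and B. S. Mordukhovich, Extended Euler--Lagrange and
Hamiltonian conditions in optimal control of sweeping processes with controlled
moving sets, arXiv:1804.10635.

\bibitem{ks} J. C. Kieffer and \v{C}. V. Stanojevi\'c, The Lebesgue integral as
the almost sure limit of random Riemann sums, {\em Proc. Amer. Math. Soc.}
{\bf85} (1982), 389--392.

\bibitem{m95} B. S. Mordukhovich, Discrete approximations and refined
Euler--Lagrange conditions for nonconvex differential inclusions,
{\em SIAM J. Control Optim.} {\bf33} (1995), 882--915.

\bibitem{mor} J. J. Moreau, Evolution problem associated with a moving convex set
in a Hilbert space, {\em J. Differential Equations} {\bf26} (1977), 347--374.

\bibitem{out} J. V. Outrata, Optimality conditions for a class of mathematical
programs with equilibrium constraints, {\em Math. Oper. Res.} {\bf24} (1999),
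627--644.

\bibitem{rw} R. T. Rockafellar and R. J-B. Wets, {\em Variational Analysis},
Springer, Berlin, 1998.

\bibitem{ye} J. J. Ye, Necessary and sufficient optimality conditions for
mathematical programs with equilibrium constraints, {\em J. Math. Anal. Appl.}
{\bf307} (2005), 350--369.

\end{thebibliography}
\end{document}
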